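\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\cl}[1]{\mathscr{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bfseries Average value of solutions for boolean polynomial programs and sharp moment inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many solutions of a boolean polynomial program of degree $d$ in $n$ variables are dominated by a solution that is no worse than average. The worst-case fraction is $\exp(-n\varphi(d/n)+O(\sqrt d))$ for all $1\le d\le n$, where $\varphi$ is an explicit function. When the number of variables is unrestricted, it is $\exp(-d+O(d^{1/3}))$, and so is the dominance ratio of the standard rounding algorithm. Earlier moment inequalities gave a lower bound of about $e^{-1.98d}$. Our method also settles the exponential growth of the constants in these moment inequalities. We prove that $\|f\|_q\le (2q/p-1)^{d/2}\|f\|_p$ for all $1\le p\le q<\infty$ and every polynomial $f$ of degree $d$ on the boolean cube, with coefficients in any normed space. The base $\sqrt{2q/p-1}$ is the best possible for every pair $(p,q)$, already for real coefficients. In particular, the optimal base in the comparison of the $L^1$ and $L^2$ norms is $\sqrt3$.
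\end{abstract}

\section{Introduction}

The \emph{boolean polynomial programming problem of degree $d$}, denoted by BP($d$), is to
\begin{align*}
\text{Maximize }\quad & f(x)=\sum_{I\subseteq\{1,\ldots,n\},\ |I|\le d}c_I\prod_{i\in I}x_i\\
\text{subject to }\quad & x\in\Omega=\{-1,1\}^n .
\end{align*}
An affine substitution gives the same problem in 0-1 variables. Up to an additive constant, BP($d$) is weighted Max-$d$-SAT. The case $d=2$ is the boolean quadratic programming problem (BQP), which contains the maximum cut problem and the bipartite boolean quadratic programming problem (BBQP).

A solution $x$ \emph{dominates} a solution $y$ if $f(y)\le f(x)$. The \emph{dominance ratio} of an algorithm~\cite{gp} is the infimum, over all instances, of the fraction of solutions dominated by its output. The average value of all solutions is $\cl{A}(f)=c_\emptyset$, and a solution with at least this value is easily found by rounding. Such a solution dominates every member of
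\[
\cl{G}(f)=\{x\in\Omega: f(x)\le \cl{A}(f)\}.
\]
The strength of a no worse than average guarantee is therefore measured by
\[
\rho(n,d)=\min_{\deg f\le d}\frac{|\cl{G}(f)|}{2^n}\qquad\text{and}\qquad \rho(d)=\inf_{n\ge d}\rho(n,d).
\]

Punnen, Sripratak and Karapetyan~\cite{psk} solved this extremal problem for BBQP. There the answer is $1/4$, and a single 0-1 monomial is a worst instance. Their argument gives $2^{-d}$ whenever the variables fall into $d$ groups and each monomial uses at most one variable from each group. Without this structure the answer changes, even for BQP~\cite{yuan}. For example, the function $2(z_1+z_2+z_3+z_4-1)^2-17z_1z_2$ of four 0-1 variables is at most its average at only three of the sixteen points.

Alon, Gutin and Krivelevich~\cite{agk} proved that $\rho(d)\ge 2^{-O(d)}$ by comparing moments of $f$. Write $\|f\|_p=(\E|f|^p)^{1/p}$, where $x$ is uniform on $\Omega$. Bonami's inequality~\cite{bon} gives $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$. It implies the textbook bounds $\|f\|_2\le e^d\|f\|_1$ and $\rho(d)\ge\frac14e^{-2d}$ \cite[Section 9.5]{od}. Moment comparisons for coefficients in a normed space go back to Borell~\cite{bor}. Eskenazis and Ivanisvili~\cite{ei} improved the constants in both the real and the vector-valued case. In particular, they proved $\|f\|_2\le 2.69076^d\|f\|_1$ for real $f$, which yields $\rho(d)\ge\frac14e^{-1.98d}$. We know of no better base for general polynomials. For homogeneous real polynomials, Ivanisvili and Tkocz~\cite{it} obtained the base $\sqrt e$. When the reference norm is $L^2$ and orthogonality is available, sharp results for every ratio $d/n$ are due to Kirshner and Samorodnitsky~\cite{ks} and to Polyanskiy and Samorodnitsky~\cite{ps}. The dominance question, however, is governed by the $L^1$ norm.

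In this paper we find the exact exponents. We first prove that
\begin{equation}\label{eq:intro1}
\|f\|_q\le\Big(\frac{2q}{p}-1\Big)^{d/2}\|f\|_p\qquad(1\le p\le q<\infty)
\end{equation}
for polynomials of degree at most $d$ with coefficients in any normed space, and that the base cannot be lowered for any $p$ and $q$ (Theorems~\ref{th:mom} and~\ref{th:momsharp}). We then show that
\begin{equation}\label{eq:intro2}
\rho(d)=e^{-d+O(d^{1/3})}\qquad\text{and}\qquad \rho(n,d)=e^{-n\varphi(d/n)+O(\sqrt d)}\quad(1\le d\le n),
\end{equation}
with absolute implied constants (Theorems~\ref{th:low} and~\ref{th:up}). Here
\[
h(s)=\frac{1+s}{2}\ln(1+s)+\frac{1-s}{2}\ln(1-s),\qquad \varphi(\delta)=h\big(\sqrt{\delta(2-\delta)}\big).
\]
The exponent $n\varphi(d/n)$ increases from $d\ln2$ at $n=d$ to $d$ as $n\to\infty$. The upper bounds in \eqref{eq:intro2} come from a classical construction in which $\cl{G}(f)$ lies in a Hamming ball. The new part is that no set of any other shape does substantially better. Finally, we show that the dominance ratio of the rounding algorithm for BP($d$) is $e^{-d+O(d^{1/3})}$ (Theorem~\ref{th:round}).

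Inequality \eqref{eq:intro1} and the lower bounds in \eqref{eq:intro2} follow from one entropy inequality, Theorem~\ref{th:main}. To prove it we take a large tensor power of $f$ and a point at which we wish to bound this power. We group the coordinates of the point according to the entries that precede them, and flip a prescribed number of coordinates in each group. Averaging produces a polynomial in a fixed number of variables, to which one-variable interpolation applies. The averaging is a form of the symmetrization of Minsky and Papert~\cite{mp}. The main new step is the choice of the groups, which makes the loss in symmetrization subexponential. Hypercontractivity is not used.

We use the following conventions. Normed spaces are real, their norms are written $|\cdot|$, and $\|f\|_p$ is defined as above. Throughout, $1\le p<\infty$. We put $t_+=\max\{t,0\}$ and $0\ln 0=0$. For $a\in[0,1]$ and a positive integer $N$, let
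\[
\tau(a)=1-\sqrt{1-a^2},\qquad \Gamma_N=\{2k/N-1: k=0,1,\ldots,N\}.
\]

\section{Interpolation in one variable}

For $m\in[0,1]$ and $\lambda\ge0$, define
\[
H_\lambda(m)=\int_\lambda^\infty\tau(m\sech u)\,du .
\]

\begin{lemma}\label{le:calc}
Let $c,m\in[0,1]$ and $\lambda\ge0$.
\begin{enumerate}
\item[(a)] $H_0(m)=h(m)$.
\item[(b)] $H_\lambda(m)\le(1-\tanh\lambda)h(m)$, and the two sides differ by $O(m^4)$.
\item[(c)] $\tau(cm)\ge\tau(c)\tau(m)$.
\item[(d)] $\varphi(\tau(m))=h(m)$, and $\varphi$ is increasing, concave and $1$-Lipschitz on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sides of (a) are continuous and vanish at $0$. For $m<1$, differentiating and substituting $t=\tanh u$ gives
\[
H_0'(m)=\int_0^1\frac{m\,dt}{\sqrt{1-m^2+m^2t^2}}=\artanh m=h'(m).
\]
This proves (a). Since $\tau(a)=a^2/(1+\sqrt{1-a^2})$, the same substitution gives
\[
H_\lambda(m)=\int_{\tanh\lambda}^1\frac{m^2\,dt}{1+\sqrt{1-m^2+m^2t^2}} .
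\]
The integrand is nonincreasing in $t$ and equals $m^2/2+O(m^4)$, which proves (b). Part (c) follows from the same expression for $\tau$ and the inequality $\sqrt{1-c^2m^2}\le\sqrt{1-c^2}+\sqrt{1-m^2}$. For (d), note that $\tau(m)(2-\tau(m))=m^2$. If $m=\tanh u$, then $\varphi'(\tau(m))=h'(m)/\tau'(m)=u/\sinh u$, and this decreases from $1$ to $0$.
\end{proof}

We now describe the distribution of our interpolation nodes. Let $\omega_a$ be the arcsine distribution on $[-a,a]$, with density $1/(\pi\sqrt{a^2-t^2})$. We use the classical formula
\[
\int\ln|s-t|\,d\omega_a(t)=\ln\frac a2+\gamma_a(s),\qquad
\gamma_a(s)=\begin{cases}\arcosh(|s|/a)&\text{if }|s|>a,\\ 0&\text{otherwise.}\end{cases}
\]
For $u\ge0$ we have $\gamma_a(m)>u$ exactly when $a<m\sech u$. Hence
\begin{equation}\label{eq:layer}
H_\lambda(m)=\int_0^1(\gamma_a(m)-\lambda)_+\,d\tau(a).
\end{equation}
For $0<\alpha\le1$, put
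\[
\sigma_\alpha=\frac1p\int_0^\alpha\omega_a\,d\tau(a),\qquad V_\alpha(s)=\frac1p\int_0^\alpha\gamma_a(s)\,d\tau(a).
\]
Up to scaling, $\sigma_\alpha$ is the limiting distribution of the zeros of Krawtchouk polynomials~\cite{ds}, written as a mixture of arcsine laws in the manner of Buyarov and Rakhmanov~\cite{br}. We verify directly the properties that we need.

The measure $\sigma_\alpha$ has mass $\tau(\alpha)/p$ and is supported on $[-\alpha,\alpha]$. Its density at $t$ is at most
\begin{equation}\label{eq:dens}
\frac1{p\pi}\int_{|t|}^1\frac{a\,da}{\sqrt{(a^2-t^2)(1-a^2)}}=\frac1{2p}\le\frac12 .
\end{equation}
Also $\int\ln|s-t|\,d\sigma_\alpha(t)=C_\alpha+V_\alpha(s)$ for a constant $C_\alpha$, and $V_\alpha$ is continuous. By \eqref{eq:layer} and Lemma~\ref{le:calc}(a),
\begin{gather}
V_\alpha(s)\le h(s)/p\ \text{ on }[-1,1],\quad\text{with equality on }[-\alpha,\alpha],\label{eq:V1}\\
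pV_\alpha(m)\le\lambda\tau(\alpha)+H_\lambda(m)\ \text{ for }m\in[0,1],\quad\text{with equality if }m=\alpha\cosh\lambda.\label{eq:V2}
\end{gather}
The bound \eqref{eq:dens} allows the nodes to be placed on the grid $\Gamma_N$.

\begin{lemma}\label{le:nodes}
Fix $0<\alpha<1$. There are sets $T_N\subseteq\Gamma_N\cap[-\alpha-2/N,\alpha]$ of size $\lfloor N\tau(\alpha)/p\rfloor$ such that, as $N\to\infty$, uniformly for $s\in\Gamma_N$,
\[
\frac1N\sum_{t\in T_N\setminus\{s\}}\ln|s-t|=C_\alpha+V_\alpha(s)+o(1).
\]
\end{lemma}

\begin{proof}
For $1\le j\le N\tau(\alpha)/p$, choose $u_j\in[-\alpha,\alpha]$ with $\sigma_\alpha([-\alpha,u_j])=j/N$. By \eqref{eq:dens}, $u_{j+1}-u_j\ge2/N$. Rounding the $u_j$ down to $\Gamma_N$ therefore gives distinct points, and these form $T_N$.

The measure with mass $1/N$ at each point of $T_N$ converges weakly to $\sigma_\alpha$. Fix $0<\varepsilon<1$. The functions $t\mapsto\ln\max\{|s-t|,\varepsilon\}$ on $[-1,1]$ are uniformly bounded and uniformly Lipschitz, so their integrals converge uniformly in $s\in[-1,1]$. Omitting the term $t=s$ changes the normalized sum by $o(1)$. Removing the truncation at $\varepsilon$ then changes it by at most
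\[
\frac2N\sum_{1\le i\le\varepsilon N/2}\ln\frac{\varepsilon N}{2i}\le\varepsilon .
\]
By \eqref{eq:dens}, removing the truncation changes the integral against $\sigma_\alpha$ by at most $\varepsilon$ as well. Since $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

Let $m\in\Gamma_N$. A \emph{rule} is a linear functional of the form $R(P)=\sum_t c_tP(t)$, where $t$ ranges over $\Gamma_N\cap[-1,m]$ and the $c_t$ are real. Its \emph{cost} is
\[
\|R\|=\sum_t|c_t|\,e^{Nh(t)/p}.
\]

\begin{lemma}\label{le:dec}
Fix a rational $m\in[0,1]$, $\lambda\ge0$ and $\eta>0$, and let $N\to\infty$ through integers for which $m\in\Gamma_N$. There are rules $\Delta_1,\ldots,\Delta_J$ and integers $\ell_1,\ldots,\ell_J\ge0$, with $J$ independent of $N$, such that
\begin{enumerate}
\item[(a)] $\sum_j\Delta_j(P)=P(m)$ for every $P$;
\item[(b)] $\Delta_j$ vanishes on all polynomials of degree less than $\ell_j$;
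\item[(c)] $\|\Delta_j\|\le\exp\big(\lambda\ell_j+NH_\lambda(m)/p+\eta N+o(N)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m=0$, take $J=1$, $\ell_1=0$ and $\Delta_1(P)=P(0)$. Otherwise choose $0=\alpha_0<\alpha_1<\cdots<\alpha_J=m$ with $\lambda(\tau(\alpha_j)-\tau(\alpha_{j-1}))\le\eta$ for all $j$. Let $R_0=0$ and $R_J(P)=P(m)$. For $0<j<J$, let $R_j$ be Lagrange extrapolation to $m$ from the nodes $T_N$ of Lemma~\ref{le:nodes} with $\alpha=\alpha_j$. Thus, for every $j$, we have $R_j(P)=P(m)$ when $\deg P<\lfloor N\tau(\alpha_j)/p\rfloor$.

For $0<j<J$, each node $t$ satisfies $m-\alpha_j\le m-t\le2$. By Lemma~\ref{le:nodes}, its coefficient has absolute value
\[
\prod_{t'\in T_N\setminus\{t\}}\frac{|m-t'|}{|t-t'|}=\exp\big(NV_{\alpha_j}(m)-NV_{\alpha_j}(t)+o(N)\big).
\]
By \eqref{eq:V1} and continuity, $V_{\alpha_j}(t)=h(t)/p+o(1)$ uniformly over the nodes. Hence
\[
\|R_j\|\le\exp\big(NV_{\alpha_j}(m)+o(N)\big).
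\]
This also holds for $j=J$, since $V_m(m)=h(m)/p$.

Put $\Delta_j=R_j-R_{j-1}$ and $\ell_j=\lfloor N\tau(\alpha_{j-1})/p\rfloor$. Then (a) and (b) hold. Since $V_\alpha(m)$ is nondecreasing in $\alpha$, the last display also bounds $\|\Delta_j\|$. Now (c) follows from \eqref{eq:V2} and the choice of the $\alpha_j$.
\end{proof}

\section{Symmetrization and moments of the objective function}

Let $\nu$ be a probability distribution on $\Omega$. A \emph{prefix} is a string $v\in\{-1,1\}^i$ with $0\le i<n$, and $r_v$ denotes the probability under $\nu$ that $x$ begins with $v$. We consider only prefixes with $r_v>0$. Given that $x$ begins with $v$, let $s_v\in\{-1,1\}$ be a most likely value of the next coordinate. Write its conditional probability as $(1+m_v)/2$, so that $m_v\in[0,1]$. The entropy of $\nu$ relative to the uniform distribution is $D(\nu)=\sum_x\nu(x)\ln(2^n\nu(x))$. The chain rule gives
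\begin{equation}\label{eq:chain}
D(\nu)=\sum_vr_vh(m_v),\qquad\text{and we also have}\qquad\sum_vr_v=n .
\end{equation}
We write $x_{<i}$ for the prefix $(x_1,\ldots,x_{i-1})$. The next lemma replaces $f$ by a polynomial with one variable for each prefix.

\begin{lemma}\label{le:sym}
Let $f$ be a polynomial of degree at most $d$ on $\Omega$ with coefficients in a normed space. Let $M$ be a positive integer such that all $M\nu(x)$ are integers, and put $N_v=Mr_v$. Then $m_v\in\Gamma_{N_v}$ for every $v$. Moreover, there is a polynomial $P$ in variables $b=(b_v)$, of total degree at most $dM$ and with coefficients in a normed space, such that
\begin{equation}\label{eq:P1}
|P((m_v))|=\prod_{x:\,\nu(x)>0}|f(x)|^{M\nu(x)}
\end{equation}
and, whenever $b_v\in\Gamma_{N_v}\cap[-1,m_v]$ for all $v$,
\begin{equation}\label{eq:P2}
|P(b)|\le(M+1)^{2^n}\,\|f\|_p^M\,\prod_ve^{N_vh(b_v)/p}.
\end{equation}
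\end{lemma}

\begin{proof}
For an $M\times n$ sign matrix $Y$ with rows $Y^1,\ldots,Y^M$, let
\[
F(Y)=f(Y^1)\otimes\cdots\otimes f(Y^M).
\]
For real $f$ this is an ordinary product. In general we use the projective tensor norm. In either case $|F(Y)|=\prod_t|f(Y^t)|$, and $F$ has degree at most $dM$.

Fix a matrix $X$ in which each $x\in\Omega$ occurs as a row exactly $M\nu(x)$ times. \emph{Group $v$} consists of the positions $(t,i)$ with $X^t_{<i}=v$. It has $N_v$ positions. Call such a position \emph{active} if $X^t_i=s_v$. The number of active positions in group $v$ is $a_v=N_v(1+m_v)/2\ge1$, and so $m_v\in\Gamma_{N_v}$. The groups and the active positions are determined by $X$ once and for all.

Let $b$ be as in \eqref{eq:P2}, and put $k_v=N_v(1+b_v)/2\in\{0,1,\ldots,a_v\}$. Independently for each $v$, choose $k_v$ of the active positions of group $v$ uniformly at random. Keep their entries, and reverse the signs of the other active entries. Entries that are not active are left unchanged. Let $P(b)$ be the expected value of $F$ at the resulting matrix.

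Any $j$ specified active positions of group $v$ are all kept with probability $\binom{k_v}{j}/\binom{a_v}{j}$. This is a polynomial of degree $j$ in $b_v$. Each entry is an affine function of the indicator that it is kept. Hence $P$ is given by a polynomial of total degree at most $dM$. When $b_v=m_v$ for all $v$, no entry changes, and we obtain \eqref{eq:P1}.

To prove \eqref{eq:P2}, fix $b$ and consider a second experiment. Keep each active entry of group $v$ with probability $k_v/a_v$ and reverse it otherwise, all choices being independent. Call the resulting matrix $Y$. Let $\cl{E}$ be the event that exactly $k_v$ active entries are kept in group $v$, for every $v$. Then $P(b)=\E[F(Y)\mid\cl{E}]$. Since $k_v$ is a most likely value of the corresponding binomial variable,
\begin{equation}\label{eq:PE}
\Pr(\cl{E})\ge\prod_v\frac1{a_v+1}\ge(M+1)^{-2^n}.
\end{equation}

The rows of $Y$ are independent. Let $K(x,y)$ be the probability that a row equal to $x$ is turned into $y$, and define
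\[
L(x,y)=\prod_{i=1}^n\big(1+b_{x_{<i}}s_{x_{<i}}y_i\big).
\]
For $x$ in the support of $\nu$ we have
\[
\nu(x)K(x,y)=\prod_{i=1}^nQ_{x_{<i}}(x_i,y_i),
\]
where $Q_v$ is the probability distribution on $\{-1,1\}^2$ given by
\[
Q_v(s_v,s_v)=\frac{k_v}{N_v},\qquad Q_v(s_v,-s_v)=\frac{a_v-k_v}{N_v},\qquad Q_v(-s_v,-s_v)=\frac{N_v-a_v}{N_v}.
\]
The second marginal of $Q_v$ gives the sign $\xi$ probability $(1+b_vs_v\xi)/2$. Consequently, whenever $\nu(x)K(x,y)>0$, we have $L(x,y)>0$ and
\[
\frac{\nu(x)K(x,y)}{L(x,y)}=2^{-n}\prod_{i=1}^nQ_{x_{<i}}(x_i\mid y_i).
\]
Fix $y$ and sum over these $x$, first over $x_n$, then over $x_{n-1}$, and so on. Each factor is a conditional probability of $x_i$ and involves no later coordinate of $x$. The total is therefore at most $2^{-n}$. Thus the function
\[
W(x)=\sum_{y:\,K(x,y)>0}K(x,y)\frac{|f(y)|^p}{L(x,y)}
\]
satisfies $\sum_x\nu(x)W(x)\le\|f\|_p^p$. The inequality of arithmetic and geometric means now gives
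\begin{equation}\label{eq:amgm}
\E\prod_{t=1}^M\frac{|f(Y^t)|^p}{L(X^t,Y^t)}=\prod_{t=1}^MW(X^t)\le\|f\|_p^{pM}.
\end{equation}

On the event $\cl{E}$, exactly $k_v$ entries of $Y$ in group $v$ equal $s_v$. So, on this event, the product of the denominators is constant:
\[
\prod_{t=1}^ML(X^t,Y^t)=\prod_v(1+b_v)^{k_v}(1-b_v)^{N_v-k_v}=\prod_ve^{N_vh(b_v)}.
\]
By the convexity of $|\cdot|^p$ and \eqref{eq:amgm},
\[
|P(b)|^p\le\E\big[\,|F(Y)|^p\mid\cl{E}\,\big]\le\frac{\|f\|_p^{pM}}{\Pr(\cl{E})}\prod_ve^{N_vh(b_v)}.
\]
Together with \eqref{eq:PE}, this proves \eqref{eq:P2}.
\end{proof}

We now apply the rules of Lemma~\ref{le:dec} in each variable of $P$. Combining differences of one-variable rules in this way is the idea behind Smolyak's formula~\cite{smo}.

\begin{theorem}\label{th:main}
Let $f$ be a polynomial of degree at most $d$ on $\Omega$ with coefficients in a normed space, and let $\nu$ be a probability distribution supported on $\{x:f(x)\neq0\}$. For all $p\ge1$ and $\lambda\ge0$,
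\[
\sum_x\nu(x)\ln|f(x)|\ \le\ \ln\|f\|_p+\lambda d+\frac1p\sum_vr_vH_\lambda(m_v).
\]
\end{theorem}

\begin{proof}
Both sides are continuous in $\nu$ among distributions with a given support, so we may assume that $\nu$ is rational. Fix $\eta>0$, and let $M\to\infty$ through common denominators of the numbers $\nu(x)$. The integer $n$, the set of prefixes, and the numbers $r_v$ and $m_v$ remain fixed.

Let $P$ be given by Lemma~\ref{le:sym}. For each $v$, apply Lemma~\ref{le:dec} with $m=m_v$ and $N=N_v$ to obtain rules $\Delta_{v,j}$ in the variable $b_v$ and integers $\ell_{v,j}$. By Lemma~\ref{le:dec}(a),
\[
P((m_v))=\sum_{(j_v)}\Big(\bigotimes_v\Delta_{v,j_v}\Big)(P).
\]
The number of terms does not depend on $M$.

Suppose that $\sum_v\ell_{v,j_v}>dM$. Then each monomial of $P$ has degree less than $\ell_{v,j_v}$ in some variable $b_v$, so the term vanishes by Lemma~\ref{le:dec}(b). Every other term has, by \eqref{eq:P2} and Lemma~\ref{le:dec}(c), norm at most
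\[
(M+1)^{2^n}\|f\|_p^M\prod_v\|\Delta_{v,j_v}\|
\le\|f\|_p^M\exp\Big(\lambda dM+\frac Mp\sum_vr_vH_\lambda(m_v)+\eta nM+o(M)\Big).
\]
Use \eqref{eq:P1}, take logarithms and divide by $M$. The theorem follows on letting $M\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{theorem}\label{th:mom}
Let $f$ be a polynomial of degree at most $d$ on $\Omega$ with coefficients in a normed space. For all $1\le p\le q<\infty$,
\[
\|f\|_q\le\Big(\frac{2q}{p}-1\Big)^{d/2}\|f\|_p .
\]
In particular, $\|f\|_2\le3^{d/2}\|f\|_1$.
\end{theorem}

\begin{proof}
Assume $f\ne0$. Let $\nu(x)$ be proportional to $|f(x)|^q$, so that
\[
\sum_x\nu(x)\ln|f(x)|=\ln\|f\|_q+\frac1qD(\nu).
\]
Take $\lambda=\frac12\ln(2q/p-1)$, for which $1-\tanh\lambda=p/q$. By Lemma~\ref{le:calc}(b) and \eqref{eq:chain}, the last term in Theorem~\ref{th:main} is at most $D(\nu)/q$. Hence $\ln\|f\|_q\le\ln\|f\|_p+\lambda d$.
\end{proof}

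By the central limit theorem, the same inequality holds for polynomials in independent Gaussian variables. The next theorem shows that the base in Theorem~\ref{th:mom} is optimal.

\begin{theorem}\label{th:momsharp}
Fix $1\le p<q<\infty$. Let $B_d$ be the supremum of $\|f\|_q/\|f\|_p$ over all nonzero real polynomials of degree at most $d$ on cubes of any dimension. Then $B_d^{1/d}\to\sqrt{2q/p-1}$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $\lambda=\frac12\ln(2q/p-1)>0$. Choose $\alpha>0$ with $m=\alpha\cosh\lambda<1$. With $T_N$ as in Lemma~\ref{le:nodes}, define
\[
f_N(x)=\prod_{t\in T_N}\Big(\frac{x_1+\cdots+x_N}{N}-t\Big),\qquad x\in\{-1,1\}^N.
\]
Its degree is at most $d_N=\lfloor N\tau(\alpha)/p\rfloor$, and $d_N$ takes every positive integer value. The mean of the coordinates equals $s\in\Gamma_N$ with probability $e^{-Nh(s)+o(N)}$, uniformly in $s$. Lemma~\ref{le:nodes} and \eqref{eq:V1} give $\ln\|f_N\|_p\le NC_\alpha+o(N)$. The grid point nearest to $m$ is not a node when $N$ is large, and it gives
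\[
\ln\|f_N\|_q\ge N\big(C_\alpha+V_\alpha(m)-h(m)/q\big)-o(N).
\]
By the equality case of \eqref{eq:V2} and by Lemma~\ref{le:calc}(b),
\[
V_\alpha(m)-\frac{h(m)}q=\frac{\lambda\tau(\alpha)+H_\lambda(m)-(1-\tanh\lambda)h(m)}{p}=\frac{\lambda\tau(\alpha)}p-O(\alpha^4),
\]
where the implied constant depends only on $p$ and $q$. Since $\tau(\alpha)\ge\alpha^2/2$, we obtain $\liminf_d d^{-1}\ln B_d\ge\lambda-O(\alpha^2)$. Let $\alpha\to0$ and combine this with Theorem~\ref{th:mom}.
\end{proof}

\section{Dominance properties of the average value}

From now on, objective functions are real.

\begin{theorem}\label{th:low}
For all $1\le d\le n$,
\[
\rho(n,d)\ge\exp\Big(-d-\tfrac43d^{1/3}\Big)\qquad\text{and}\qquad\rho(n,d)\ge\exp\Big(-n\varphi(d/n)-3\sqrt d\Big).
\]
\end{theorem}

\begin{proof}
If $f$ is constant, then $\cl{G}(f)=\Omega$. Otherwise we may normalize so that $\cl{A}(f)=0$ and $\|f\|_1=1$. The negative part of $f$ then has mean $1/2$. Hence $\nu(x)=2^{1-n}(-f(x))_+$ is a probability distribution supported on $\cl{G}(f)$, and
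\[
\ln\frac{2^n}{|\cl{G}(f)|}\le D(\nu)=\ln2+\sum_x\nu(x)\ln|f(x)|.
\]
It suffices to bound $D(\nu)$. Theorem~\ref{th:main} with $p=1$, together with \eqref{eq:chain}, gives
\begin{equation}\label{eq:key}
\sum_vr_v\big(h(m_v)-H_\lambda(m_v)\big)\le\lambda d+\ln2\qquad\text{for all }\lambda>0 .
\end{equation}
By Lemma~\ref{le:calc}(b), the left side is at least $D(\nu)\tanh\lambda$. Take $\lambda=d^{-1/3}$ and use $\coth\lambda\le1/\lambda+\lambda/3$. This yields
\[
D(\nu)\le d+\Big(\frac13+\ln2\Big)d^{1/3}+\frac{\ln2}{3}d^{-1/3}\le d+\frac43d^{1/3},
\]
which is the first bound.

For the second bound, Lemma~\ref{le:calc}(a) and (c) give
\[
h(m)-H_\lambda(m)=\int_0^\lambda\tau(m\sech u)\,du\ge\tau(m)\int_0^\lambda(1-\tanh u)\,du\ge\tau(m)\,\lambda\Big(1-\frac\lambda2\Big).
\]
Take $\lambda=d^{-1/2}\le1$ in \eqref{eq:key}. Since $(1-\lambda/2)^{-1}\le1+\lambda$,
\[
\sum_vr_v\tau(m_v)\le(d+\sqrt d\,\ln2)(1+d^{-1/2})\le d+3\sqrt d .
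\]
By \eqref{eq:chain}, Lemma~\ref{le:calc}(d) and Jensen's inequality,
\[
D(\nu)=\sum_vr_v\varphi(\tau(m_v))\le n\varphi\Big(\frac1n\sum_vr_v\tau(m_v)\Big)\le n\varphi(d/n)+3\sqrt d .\qedhere
\]
\end{proof}

Both bounds are tight up to the order of their error terms. The instances below use the construction behind Tiet\"av\"ainen's bound on the covering radius of a code~\cite{tie}. We give the proof in order to have estimates that are uniform in $n$.

\begin{theorem}\label{th:up}
There is an absolute constant $C$ such that $\rho(n,d)\le\exp(-n\varphi(d/n)+C\sqrt d)$ for all $1\le d\le n$, and $\rho(n,d)\le\exp(-d+Cd^{1/3})$ whenever $n\ge d^{5/3}$.
\end{theorem}

\begin{proof}
Since $\rho(n,d)\le1$ and $n\varphi(d/n)\le d$, we may assume that $d$ is large. Put $k=\lfloor(d-1)/2\rfloor$ and $S=x_1+\cdots+x_n$. The polynomials
\[
e_j=\binom nj^{-1/2}\sum_{|I|=j}\prod_{i\in I}x_i
\]
are orthonormal. They satisfy $\E[Se_{j-1}e_j]=\sqrt{j(n-j+1)}$, and $\E[Se_ie_j]=0$ if $|i-j|\ne1$. For an integer $1\le w\le k$, let
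\[
\theta=\frac{\pi}{w+2},\qquad\kappa=\frac{k-w}{n},\qquad s=2\sqrt{\kappa(1-\kappa)}\,\cos\theta,\qquad g=\sum_{i=0}^w\beta_i\,e_{k-w+i},
\]
where $\beta_i=\sin((i+1)\theta)>0$. These coefficients satisfy $\sum_{i=1}^w\beta_{i-1}\beta_i=\cos\theta\sum_{i=0}^w\beta_i^2$. Since $k\le n/2$, we have $j(n-j+1)>n^2\kappa(1-\kappa)$ for $k-w<j\le k$. It follows that $\E[Sg^2]>ns\,\E[g^2]$.

Thus $f=(ns-S)g^2$ has degree at most $d$ and a negative average, while $f(x)\ge0$ whenever $S\le ns$. So $\cl{G}(f)\subseteq\{S>ns\}$, and Chernoff's bound gives
\[
\rho(n,d)\le e^{-nh(s)}.
\]
First take $w=\lceil\sqrt d\,\rceil$. As $\tau(2\sqrt{\kappa(1-\kappa)})=2\kappa$, Lemma~\ref{le:calc}(c) gives
\[
n\tau(s)\ge2(k-w)(1-\sin\theta)=d-O(\sqrt d).
\]
Hence $nh(s)\ge n\varphi(d/n)-O(\sqrt d)$ by Lemma~\ref{le:calc}(d). Next take $w=\lceil d^{1/3}\rceil$ and $n\ge d^{5/3}$. Then
\[
nh(s)\ge\frac{ns^2}{2}=2(k-w)(1-\kappa)\cos^2\theta=d-O(d^{1/3}).\qedhere
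\]
\end{proof}

Theorems~\ref{th:low} and~\ref{th:up} together prove \eqref{eq:intro2}. They also have a dual form. A distribution on $\Omega$ is \emph{$d$-wise independent} if any $d$ of its coordinates are uniformly distributed. Austrin and H\aa stad~\cite{ah} showed that such a distribution survives the deletion of any $2^{-Cd}$ fraction of the cube, for a suitable constant $C$. We can now locate the threshold.

\begin{corollary}
The smallest subset of $\Omega$ that meets the support of every $d$-wise independent distribution has size $2^n\exp(-n\varphi(d/n)+O(\sqrt d))$.
\end{corollary}

\begin{proof}
Under a $d$-wise independent distribution, every $f$ of degree at most $d$ has mean $\cl{A}(f)$. So the support meets $\cl{G}(f)$. Conversely, suppose that a set $Z\neq\Omega$ meets all such supports. Then the origin is not in the convex hull of the vectors $(\prod_{i\in I}x_i)_{1\le|I|\le d}$ with $x\notin Z$. A separating hyperplane gives an $f$ of degree at most $d$ with $\cl{A}(f)=0$ and $f>0$ outside $Z$, so that $\cl{G}(f)\subseteq Z$. The smallest size is therefore exactly $2^n\rho(n,d)$.
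\end{proof}

\section{Dominance ratio of the rounding algorithm}

Regard the objective function as a multilinear polynomial on $[-1,1]^n$. The \emph{rounding algorithm} starts at the origin, where the value is $\cl{A}(f)$. For $i=1,2,\ldots,n$, it sets $x_i=1$ if this gives a strictly larger value than $x_i=-1$, and sets $x_i=-1$ otherwise. This is the method of conditional expectations. On BBQP it coincides with the round-$x$ optimize-$y$ algorithm of~\cite{psk} started at the centre of the cube.

\begin{theorem}\label{th:round}
For $d\ge2$, the dominance ratio of the rounding algorithm for BP($d$) lies between $\rho(d)$ and $\rho(d-1)$. Hence it equals $\exp(-d+O(d^{1/3}))$.
\end{theorem}

\begin{proof}
The objective function is affine in each variable, so no step decreases its value. The output therefore dominates all of $\cl{G}(f)$, which gives the lower bound.

For the upper bound, let $f_0(x)$ have degree at most $d-1$. Introduce new variables $y_1,\ldots,y_\ell$, to be rounded first, and put
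\[
f(y,x)=\big(f_0(x)-\cl{A}(f_0)\big)\sum_{j=1}^\ell(1+y_j).
\]
While $x$ is at the origin the first factor is zero, so the algorithm sets every $y_j$ to $-1$. Its output has value $0$. If $f(y,x)\le0$, then either all $y_j$ equal $-1$ or $x\in\cl{G}(f_0)$. The fraction of solutions dominated is thus at most $2^{-\ell}+2^{-n}|\cl{G}(f_0)|$. Let $\ell\to\infty$ and take the infimum over $f_0$. The last assertion follows from \eqref{eq:intro2}.
\end{proof}

\section{Conclusion}

We have determined the exponent in the dominance guarantee of a no worse than average solution, for every degree and every number of variables. The value $2^{-d}$ suggested by BBQP is correct for multipartite programs, but for general programs the right base is $e$. The same argument gives the optimal base in the comparison of any two moments of order at least one.

Our estimates concern the growth with $d$. They do not determine $\rho(2)$, for which the inequality of~\cite{it} and the example in the introduction give $\frac14e^{-2}\le\rho(2)\le\frac3{16}$. It also remains to find the true order of $\ln\rho(d)+d$. Finally, it would be interesting to treat biased variables and larger alphabets. There the analogue of the density bound \eqref{eq:dens} can fail, and a different choice of interpolation nodes would be needed.

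\end{document}
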